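# The Sample Complexity of Learning Euclidean Kernels and the Limits of Fixed Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kothari and Livni showed that the functions of norm at most $B$ in some *Euclidean kernel* space over $\{0,1\}^n$ can be learned from $O(nB^2\log n/\epsilon^3)$ examples. We determine, up to absolute constants, how far this can be improved. For the worst convex Lipschitz loss the sample complexity is $\Theta(nB^2/\epsilon^2)$. For the hinge loss it is $\Theta((B^2+nB)/\epsilon^2)$. Both bounds are attained in polynomial time.

The second bound is beyond the two known approaches. For polynomial $B$, learning the layers of the hypercube separately requires $\Omega(nB^2)$ examples, and so does any fixed kernel, up to logarithms. The upper bounds follow from a structural theorem: on any sample, modulo $O(n^2)$ linear parameters, all Euclidean kernels together satisfy the Gaussian width bound of a single kernel.

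## 1 Introduction

A kernel method with norm bound $B$ needs about $B^2$ examples, whatever the dimension of the input. If the kernel is itself chosen from the data, more examples may be needed. How many more depends on the family of candidates.

Kothari and Livni [KL] studied a family that includes the polynomial and Gaussian kernels and most other standard choices. They call a kernel *Euclidean* if it depends only on the norms of its arguments and on their inner product. Over the hypercube they gave two efficient learners for the union $\mathcal J_n(B)$ of the radius-$B$ balls of all such kernels. The first uses one universal kernel and $O(n^3B^2/\epsilon^2)$ examples. The second learns a kernel on each layer of the hypercube and uses $O(nB^2\log n/\epsilon^3)$ examples.

The product $nB^2$ looks unavoidable. There are $n+1$ layers, a Euclidean kernel may behave differently on each, and one layer can require $B^2$ examples. We show that this intuition is right for the worst loss function but wrong for classification. For the hinge loss the answer is $B^2+nB$. At $B=n$, for example, the earlier bounds are of order at least $n^3$ and the truth is $n^2$.

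We also show that this improvement needs a different algorithm. Neither a layerwise learner nor a method with a fixed kernel achieves it. The learner has to find out from the labels how the layers are related. It can do so with a semidefinite program over the Terwilliger algebra of the hypercube, which extends the Johnson schemes of [KL] to pairs of layers.

The main difficulty is that the Euclidean kernels combine $\Theta(n)$ feature maps, one for each degree, and each layer may weight them differently. We prove that one small subspace accounts for the large eigenvalues of all these feature maps at once.

### 1.1 Related Work

Convex formulations of kernel learning go back to Lanckriet et al. [LCBEJ]. The second bound of [KL] builds on the Rademacher analysis of Cortes, Mohri and Rostamizadeh [CMR]. Srebro and Ben-David [SB] proved the additive bound $\tilde O((d+B^2)/\epsilon^2)$ for margin classification, where $d$ is the pseudodimension of the kernel family. Here $d=\Theta(n^3)$. As far as we know, the best previous bound for classification was therefore $\tilde O(\min\{nB^2,\,n^3+B^2\})$ at constant accuracy.

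If layers are viewed as tasks and one feature map is fixed, the problem resembles trace-norm multitask learning. Maurer and Pontil [MP] bound the risk there by the spectral norm of the data covariance. Shamir and Shalev-Shwartz [SS] showed that a bounded loss improves distribution-free bounds for matrix completion, and Ledent et al. [LALK] extended this to side information. We take from these works the plan of counting parameters in heavy directions and using spectral norms in light ones. They do not treat a growing family of feature maps.

Lower bounds for fixed kernels by dimension and margin arguments appear in [BES, WV, KMS]. Our fixed-kernel bounds belong to this line. The block diagonalization we use is due to Schrijver [Sch], and clipping is a standard device [SC].

## 2 Problem Setup and Notations

Let $\mathcal X_n=\{0,1\}^n$. We identify $x$ with its support and write $|x|$ for its weight. *Layer $p$* is the set of points of weight $p$.

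**Definition 1** ([KL]). A positive semidefinite kernel $k$ on $\mathcal X_n$ is *Euclidean* if $k(x,z)$ depends only on $(|x|,|z|,\langle x,z\rangle)$ and $k(x,x)\le1$. The class $\mathcal J_n(B)$ consists of the functions with norm at most $B$ in the RKHS of some Euclidean kernel.

Losses $\ell(t,y)$ are convex, $1$-Lipschitz in $t$ and efficiently computable. We write $\mathcal L_{\mathcal D}$ and $\mathcal L_S$ for the true and empirical risks. The *excess risk* of $h$ is $\mathcal L_{\mathcal D}(h)-\inf_{f\in\mathcal J_n(B)}\mathcal L_{\mathcal D}(f)$. As in [KL], a learner may output any function, and must reach excess risk $\epsilon$ with probability $2/3$ for every distribution.

**Definition 2.** Let $[t]_M$ be the point of $[-M,M]$ nearest to $t$. For $0<M\le B$, a loss is *$M$-clippable* if $\ell([t]_M,y)\le\ell(t,y)$ for all $y$ and all $|t|\le B$.

Every loss is $B$-clippable. The hinge loss $(1-yt)_+$ with $y=\pm1$ is $1$-clippable, as is the absolute loss with $|y|\le 1$.

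For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Frobenius norms, and $\circ$ is the entrywise product. The Gaussian width of $F\subseteq\mathbb R^m$ is $\mathcal G(F)=\mathbb E\sup_{f\in F}\langle g,f\rangle$, where $g\sim N(0,I_m)$. We write $(p)_j=p(p-1)\cdots(p-j+1)$. The symbol $\lesssim$ hides an absolute constant.

## 3 Main Results

Our main theorem gives the sample complexity at every clipping level. Its proof is in Appendix A.

**Theorem 1.** *Let $n\ge1$, $0<M\le B$ and $\Delta=B^2+nBM$.*

1. *For every $M$-clippable loss, minimizing $\mathcal L_S$ over $\mathcal J_n(B)$ and clipping the result at $M$ gives expected excess risk $O(\sqrt{\Delta/m})$ from $m$ examples. This yields a learner with sample complexity $O(\Delta/\epsilon^2)$ and running time $\mathrm{poly}(n,B,1/\epsilon)$.*
2. *If $B\le2^{n/2}M$ and $\epsilon\le M/16$, then every learner for the loss $(M-yt)_+$, $y=\pm1$, needs $\Omega(\Delta/\epsilon^2)$ examples.*

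The restriction on $B$ is natural, since $\mathcal J_n(2^{n/2}M)$ already contains every function bounded by $M$. Subtracting $M$ from the loss in part 2 makes it vanish at $t=0$, so it meets the normalization of [KL].

### 3.1 Consequences and Further Results

#### 3.1.1 General losses and classification

**Corollary 1.** *For $\epsilon\le B/16$, the sample complexity of $\mathcal J_n(B)$ for the worst loss is $\Theta(nB^2/\epsilon^2)$. For $1\le B\le2^{n/2}$ and $\epsilon\le1/16$, the sample complexity for the hinge loss is $\Theta((B^2+nB)/\epsilon^2)$. For such $B$, the largest set on which $\mathcal J_n(B)$ realizes every sign pattern with margin $1$ has size $\Theta(B^2+nB)$.*

In the generality of [KL, Theorem 2], then, exactly the factor $\log n/\epsilon$ can be removed. For the hinge loss, exactly a further factor of order $\min\{n,B\}$ can be removed.

#### 3.1.2 The structure of Euclidean kernels on a sample

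The upper bounds rest on the following theorem, proved in Appendix B.

**Theorem 2.** *Let $x_1,\dots,x_m\in\mathcal X_n$ and $1\le r\le n$. Let $F\subseteq\mathbb R^m$ be the restriction of $\mathcal J_n(B)$ to these points. There is a subspace $V\subseteq\mathbb R^m$ with $\dim V\lesssim nr$ such that the orthogonal projection $P$ onto $V^\perp$ satisfies*
$$\mathcal G(PF)\lesssim B\sqrt{nm/r}.$$

At $r=n$ the right side is $B\sqrt m$, which is the bound for a single kernel. The whole trade-off is optimal (Remark 1).

#### 3.1.3 Limitations of layerwise learners and fixed kernels

We consider three kinds of learners.

- A learner is *layerwise* if its prediction at $x$ uses only $m$ and the examples in the layer of $x$. Both algorithms of [KL] use kernels that vanish between layers. With the regularization parameter fixed in advance, the minimizers of their objectives are layerwise.
- A *linear smoother* outputs $h(x)=\sum_a\beta_a(x)y_a$, where the $\beta_a$ do not depend on the labels. Kernel ridge regression with a fixed kernel and parameter is an example.
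- A *fixed-kernel method* outputs any function in the span of $k(x_1,\cdot),\dots,k(x_m,\cdot)$. The kernel need not be Euclidean and may depend on the unlabeled sample, but not on the labels.

**Theorem 3.** *Fix an integer $c\ge1$. For all large $n$ and $1\le B\le n^c$ there is a set $Q\subseteq\mathcal X_n$ of $N=\Theta_c(nB^2)$ points such that the following hold for the hinge loss and the uniform marginal on $Q$.*

*(a) For $\epsilon\le1/16$, every layerwise learner needs $\Omega(N/\epsilon^2)$ examples.*

*(b) For every linear smoother with $m\le N/2$, there is a noiseless target in $\mathcal J_n(B)$, with values $\pm1$ on $Q$, on which its expected loss is at least $1/648$. This holds with or without clipping.*

*(c) For every fixed-kernel method with $m\le N/(32\lceil\log_2 2N\rceil^2)$, there is such a target on which its expected loss is at least $1/12$.*

The proof is in Appendix C. Parts (a) and (b) allow the clipping used in Theorem 1. Part (c) concerns the predictor in the span itself, and we do not prove it for clipped predictors.

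## 4 Technical Overview

**Where $nB$ comes from.** Place the same $d$ nearly orthogonal points in $n/2$ layers. A kernel can assign each layer its own unit vector in $\mathbb R^d$. This realizes every labeling of the resulting grid with norm $O(d)$, so $\Omega(nB)$ points are shattered. Labelings of rank one need only norm $O(\sqrt d)$. They fill a grid of $nB^2$ points, and they give Theorem 3.

**From the subspace to learning.** After clipping, the subspace in Theorem 2 costs $M^2nr$ examples, regardless of the norm of the functions in it. Its complement costs $B^2n/r$. The choice $r=\min\{n,B/M\}$ gives Theorem 1.

**One subspace for all degrees.** Removing the large eigenvalues of each degree separately would cost a factor of $n$. Within a layer, we use instead that the kernel of degree $j$ is smooth in $j$, so a few degrees control the rest. Between layers, correlations decay. If $j^2$ exceeds the layer index, the decay suffices. Otherwise the kernel of degree $j$ is dominated by the $j$-th entrywise power of the kernel of degree one.

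**A potential for entrywise powers.** For these powers we use a potential that is quadratic in small singular values and linear in large ones, a variant of Peetre's $K$-functional [BL]. Every new large singular value lowers it by a definite amount. This bounds the number of directions needed for *all* powers, with no logarithmic loss. The resulting costs form a geometric series over the dyadic distances between layers.

## 5 Background

### 5.1 The Terwilliger Algebra

For $0\le j\le n/2$, let $\Omega_j$ be the set of sequences $\omega=(a_1,b_1,\dots,a_j,b_j)$ of distinct elements of $[n]$. Put $\chi_\omega(x)=\prod_{l\le j}(x_{a_l}-x_{b_l})$. If $|x|=p$ and $j\le p\le n-j$, define the unit vector
$$\phi_j(x)=\frac{(\chi_\omega(x))_{\omega\in\Omega_j}}{\sqrt{2^j(p)_j(n-p)_j}},$$
and otherwise set $\phi_j(x)=0$. Let $\kappa_j(x,z)=\langle\phi_j(x),\phi_j(z)\rangle$. For $|x|=p$ and $|z|=q$ in $[j,n-j]$, counting gives
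$$\kappa_j(x,z)=\frac{\sum_i(-1)^i\binom ji(|x\setminus z|)_i\,(|z\setminus x|)_i\,(|x\cap z|)_{j-i}\,(n-|x\cup z|)_{j-i}}{\sqrt{(p)_j(n-p)_j(q)_j(n-q)_j}}.\tag{1}$$

**Fact 1** ([Sch]). *The Euclidean kernels are exactly the functions*
$$k(x,z)=\sum_jA_j(|x|,|z|)\,\kappa_j(x,z),$$
*where $A_j\succeq0$ is indexed by $j\le p\le n-j$, and $\sum_jA_j(p,p)\le1$ for every $p$.*

To see this in our normalization, note that Euclidean means permutation invariant. The $\chi_\omega$ with $\omega\in\Omega_j$ span the Specht module of shape $(n-j,j)$. The functions on layer $p$ decompose into one copy of this module for each $j\le\min\{p,n-p\}$. All the vectors $\phi_j(x)$ lie in a single copy inside $\mathbb R^{\Omega_j}$, namely the orthogonal complement of the linear relations among the $\chi_\omega$. By Schur's lemma, an invariant matrix has the displayed form and is orthogonally equivalent to $\bigoplus_j(D_jA_jD_j)\otimes I$, with $D_j$ positive and diagonal.

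### 5.2 Probabilistic Tools

**Fact 2** (Gaussian concentration). *If $F_1,\dots,F_k$ are $L$-Lipschitz, then $\mathbb E\max_iF_i(g)\le\max_i\mathbb EF_i(g)+L\sqrt{2\ln k}$.*

**Fact 3** ([BBvH, Corollary 2.2 and Lemma 2.5]). *Let $X$ be a $d_1\times d_2$ matrix with centered jointly Gaussian entries, whose covariance matrix is $\mathrm{Cov}(X)$. Then*
$$\mathbb E\|X\|\lesssim\|\mathbb EXX^\top\|^{1/2}+\|\mathbb EX^\top X\|^{1/2}+\|\mathrm{Cov}(X)\|^{1/2}\log^{3/2}(d_1+d_2).$$

**Fact 4** (Majorizing measures [Tal]). *For bounded $F\subseteq\mathbb R^m$, the width $\mathcal G(F)$ is within absolute constant factors of*
$$\inf\ \sup_{f\in F}\ \sum_{s\ge0}2^{s/2}\,\mathrm{dist}(f,F_s),$$
*where the infimum is over sets $F_s\subseteq\mathbb R^m$ with $|F_0|=1$ and $|F_s|\le2^{2^s}$.*

**Fact 5** ([Hau]). *There is an absolute $C\ge2$ such that, for $0<\gamma\le C$, a subset of $[-M,M]^m$ of pseudodimension at most $D$, where $D\ge1$, is covered by at most $(C/\gamma)^{2D}$ Euclidean balls of radius $\gamma M\sqrt m$.*

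**Fact 6** (Hypercontractivity [OD, Theorem 9.21]). *A polynomial $Y$ of degree at most $2$ in independent uniform signs satisfies $\|Y\|_{L_q}\le(q-1)\|Y\|_{L_2}$ for $q\ge2$.*

**Fact 7** ([CLMMPS, Lemma 1]). *For a subspace $U\subseteq\mathbb R^N$ and $\alpha>0$, there is a diagonal $W$ with entries in $[0,1]$, at most $\dim U/\alpha$ of them different from $1$, such that the orthogonal projection onto $WU$ has all diagonal entries at most $\alpha$.*

## A Proof of Theorem 1

We show that $\Theta((B^2+nBM)/\epsilon^2)$ examples are necessary and sufficient. The upper bound uses Theorem 2, which is proved independently in Appendix B.

### A.1 The effect of clipping

**Lemma 1.** *Let $F\subseteq\mathbb R^m$ be bounded, let $\dim V\le D$ with $D\ge1$, and let $P$ project onto $V^\perp$. Then $\mathcal G([F]_M)\lesssim M\sqrt{Dm}+\mathcal G(PF)$.*

*Proof.* By Fact 4, choose sets $U_s$ of the sizes allowed there such that $\sum_s2^{s/2}\mathrm{dist}(Pf,U_s)\lesssim\mathcal G(PF)$ for all $f\in F$.

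For fixed $u$, the set $[u+V]_M$ has pseudodimension at most $D$, because translation and composition with a monotone map do not increase pseudodimension. By Fact 5 it has a net $\mathcal N_s(u)$ of size at most $2^{2^s}$ and radius $CM\sqrt m\,2^{-2^s/(2D)}$.

Let $s_0$ be least with $2^{s_0}\ge D$. Put $F_s=\{0\}$ for $s\le s_0$, and $F_{s+1}=\bigcup_{u\in U_s}\mathcal N_s(u)$ for $s\ge s_0$. Then $|F_{s+1}|\le2^{2^{s+1}}$. Since $f\in Pf+V$ and clipping is a contraction,
$$\mathrm{dist}([f]_M,F_{s+1})\le\mathrm{dist}(Pf,U_s)+CM\sqrt m\,2^{-2^s/(2D)}\qquad(s\ge s_0).$$
For $s\le s_0$ the distance to $F_s$ is at most $M\sqrt m$. Both $\sum_{s\le s_0}2^{s/2}$ and $\sum_{s\ge s_0}2^{s/2}2^{-2^s/(2D)}$ are $O(\sqrt D)$. Fact 4 completes the proof. ∎

### A.2 The algorithm

Let $z_1,\dots,z_{m'}$ be the distinct sample points. Take as variables the matrices $A_j$ of Fact 1 and a vector $u\in\mathbb R^{m'}$ of predictions. Let $k$ be the kernel defined by the $A_j$, and let $K$ be its Gram matrix on the $z_a$. This matrix is linear in the $A_j$, with coefficients given by (1). Minimize the empirical loss of $u$ subject to
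$$A_j\succeq0,\qquad\sum_jA_j(p,p)\le1\ \text{ for all }p,\qquad\begin{pmatrix}K&u\\u^\top&B^2\end{pmatrix}\succeq0.$$
Set $\hat f=\sum_a(K^+u)_ak(z_a,\cdot)$ and output $[\hat f]_M$.

The last constraint says exactly that $u$ is the restriction of a function of norm at most $B$ for $k$, and $\hat f$ is such a function. So this convex program is empirical risk minimization over $\mathcal J_n(B)$.

The feasible set is bounded. On each layer the identity kernel is a convex combination of the $\kappa_j$, by Fact 1. Hence the point $A_j=I/(2n+2)$, $u=0$ has $K\succeq I/(2n+2)$. After rescaling $u$ by $B$, it is the center of a feasible ball of inverse polynomial radius. The ellipsoid method therefore solves the program to accuracy $\epsilon/2$ in polynomial time.

### A.3 A grid across the layers

**Lemma 2.** *For each integer $c\ge1$ there are $n_c$ and $C_c\ge1$ such that the following holds for $n\ge n_c$ and $1\le d\le n^c$. There are a set $\mathcal P$ of at least $n/2$ layers, distinct points $x_{p,i}$ of weight $p$ for $p\in\mathcal P$ and $i\in[d]$, and a Euclidean kernel $k_0$, such that every $u\in\mathbb R^d$ has an interpolant $f_u$ with*
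$$f_u(x_{p,i})=u_i\quad\text{and}\quad\|f_u\|_{k_0}\le C_c\|u\|_2.$$

*Proof.* Let $h=\lfloor n/4\rfloor\ge n/5$. For large $n$, Hoeffding's inequality and a union bound give $v_1,\dots,v_d\in\{\pm1\}^h$ with $|\langle v_i,v_{i'}\rangle|\le hn^{-1/3}$ for $i\ne i'$.

Let $j=3c+3$. The Gram matrix of the unit vectors $(v_i/\sqrt h)^{\otimes j}$ has off-diagonal absolute row sums at most $1/n$, so it dominates $I/2$. Thus some tensor $w_u$ with $\|w_u\|^2\le2\|u\|_2^2$ has inner product $u_i$ with $(v_i/\sqrt h)^{\otimes j}$ for every $i$.

For $h\le p\le n-h$, define $x_{p,i}$ by
$$2x_{p,i}-\mathbf 1=(v_i,\,-v_i,\,\underbrace{1,\dots,1}_{p-h},\,-1,\dots,-1).$$
This point has weight $p$. The feature map $((2x-\mathbf 1)/\sqrt n)^{\otimes j}$ defines a Euclidean kernel $k_0$. The weight vector $(n/h)^{j/2}w_u$, padded with zeros, defines $f_u$. We may take $C_c=\sqrt{2\cdot5^j}$. ∎

**Lemma 3.** *For $1\le B\le2^{n/2}$, the class $\mathcal J_n(B)$ realizes every $\pm1$-valued function on some set of $\Omega(B^2+nB)$ points.*

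*Proof.* The identity kernel is Euclidean and handles any $\lfloor B^2\rfloor$ points. For any signs $s_p$, the function $s_{|x|}$ has norm $1$ for the kernel $s_{|x|}s_{|z|}$. This handles $n+1$ points, one in each layer. These two bounds suffice unless $n\ge n_1$ and $C_1\le B\le n$.

In that case apply Lemma 2 with $c=1$ and $d=\lfloor B/C_1\rfloor$. Given signs $\sigma_{p,i}$, let $a_p=(\sigma_{p,i})_i/\sqrt d$ for $p\in\mathcal P$, and $a_p=0$ otherwise. The kernel $\langle a_{|x|},a_{|z|}\rangle k_0(x,z)$ is Euclidean. In its tensor product feature space, the vector $\sqrt d\sum_ie_i\otimes f_{e_i}$ has norm at most $C_1d\le B$. The function it defines has value $\sigma_{p,i}$ at $x_{p,i}$. The grid has at least $nd/2=\Omega(nB)$ points. ∎

**Remark 1.** On this grid, for any $d\le n$, there are $m=\Theta(nd)$ points and the restriction $F$ of $\mathcal J_n(1)$ contains $\{\pm1\}^m/(C_1d)$. If $\dim V\le m/2$, then
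$$\mathcal G(PF)\ge\frac{\mathbb E\sum_a|(Pg)_a|}{C_1d}\gtrsim\frac{\operatorname{tr}P}{d}\gtrsim\sqrt{nm/d}.$$
So the trade-off in Theorem 2 is optimal up to constants.

### A.4 A testing bound

The next lemma is the usual Assouad argument, stated so that it also covers layerwise learners.

**Lemma 4.** *Let $Q$ have $N$ points, and let $\sigma\in\{\pm1\}^Q$ be random and always the restriction of a function in $\mathcal J_n(B)$. Suppose that a learner's prediction at each $x\in Q$ uses only the examples in a set $Q_x\ni x$ on which $\sigma$ is uniformly distributed. Then, for the hinge loss and $\epsilon\le1/16$, the learner needs $\Omega(N/\epsilon^2)$ examples.*

*Proof.* Let $\gamma=8\epsilon\le1/2$. Draw $x$ uniformly from $Q$, with $\mathbb E[y\mid x]=\gamma\sigma_x$. We may assume that the output $h$ is clipped at $1$. Its excess risk is then $\gamma\,\mathbb E_x(1-\sigma_xh(x))\in[0,2\gamma]$. A successful learner therefore has expected excess risk at most $\epsilon+2\gamma/3<5\gamma/6$.

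Fix $x$ and the other signs on $Q_x$. The laws of the examples in $Q_x$ under $\sigma_x=\pm1$ have KL divergence
$$\frac mN\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{4m\gamma^2}N.$$
By Pinsker's inequality, $\mathbb E[\sigma_xh(x)]\le\sqrt{2m\gamma^2/N}$. If $m\le N/(72\gamma^2)$, this is at most $1/6$. The expected excess risk is then at least $5\gamma/6$, a contradiction. ∎

### A.5 Putting it all together

Apply Theorem 2 with $r=\min\{n,B/M\}$, and then Lemma 1. On every sample,
$$\mathcal G([F]_M)\lesssim\sqrt m\left(M\sqrt{nr}+B\sqrt{n/r}\right)\lesssim\sqrt{m\Delta}.\tag{2}$$

Subtracting $\ell(0,y)$ from the loss does not change excess risks, so assume $\ell(0,y)=0$. Let
$$Z=\sup_{f\in\mathcal J_n(B)}\big|\mathcal L_{\mathcal D}([f]_M)-\mathcal L_S([f]_M)\big|.$$
Symmetrization, contraction and the comparison of Rademacher with Gaussian averages turn (2) into $\mathbb EZ\lesssim\sqrt{\Delta/m}$. If $f^*$ minimizes $\mathcal L_{\mathcal D}$ over $\mathcal J_n(B)$, then
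$$\mathcal L_{\mathcal D}([\hat f]_M)\le\mathcal L_S([\hat f]_M)+Z\le\mathcal L_S(\hat f)+Z\le\mathcal L_S(f^*)+Z.$$
Also $\mathbb E|\mathcal L_S(f^*)-\mathcal L_{\mathcal D}(f^*)|\le B/\sqrt m$, because $|f^*|\le B$. So the excess risk is bounded by a nonnegative variable of mean $O(\sqrt{\Delta/m})$. Markov's inequality and Section A.2 give part 1.

For part 2, divide the functions and the loss by $M$. This replaces $(B,M,\epsilon)$ by $(B/M,1,\epsilon/M)$. Apply Lemma 4 to the set of Lemma 3, with $\sigma$ uniform and $Q_x=Q$. ∎

The first two claims of Corollary 1 are the cases $M=B$ and $M=1$. For the third, Lemma 3 gives the lower bound. If $m$ points are shattered with margin $1$, then $[F]_1\supseteq\{\pm1\}^m$, and (2) gives $m\lesssim B^2+nB$.

## B Proof of Theorem 2

We construct a subspace of dimension $O(nr)$ whose removal leaves Gaussian width $O(B\sqrt{nm/r})$.

### B.1 Reduction to the lower half of the hypercube

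The map $x\mapsto\mathbf 1-x$ preserves $\mathcal J_n(B)$. We can treat the points of weight at most $n/2$ and the remaining points separately, and then add the two dimensions and the two widths. So assume that all weights are at most $n/2$.

Let $m_p$ be the number of sample points in layer $p$. Empty layers are ignored. Define $m\times m$ matrices
$$K_j(a,b)=\frac{\kappa_j(x_a,x_b)}{\sqrt{m_{|x_a|}m_{|x_b|}}},\qquad\Gamma_j(a,b)=\frac{\kappa_1(x_a,x_b)^j}{\sqrt{m_{|x_a|}m_{|x_b|}}}.$$
A superscript $pq$ denotes the block of layers $p$ and $q$. Each diagonal block has trace at most $1$. The norm of any block is at most the largest absolute value of the kernel on it.

Call a subspace *layered* if it is a direct sum of subspaces supported on single layers. Its projection is then block diagonal, with blocks $P_p$. A subspace of dimension $D$ supported on $w$ layers lies in a layered subspace of dimension at most $wD$. Put
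$$\Lambda=n/r\ge1,\qquad\eta=\min\{1,\,n^{2/5}/r\},$$
so that $n^{-3/5}\le\eta\le\Lambda n^{-3/5}$.

**Proposition 1.** *There is a layered $V$ with $\dim V\lesssim nr$ such that, for all $j$ and $p$,*
$$\|P_pK_j^{pp}P_p\|\le\eta\qquad\text{and}\qquad\|PK_jP\|\lesssim\Lambda.$$

We build $V$ from several pieces in Sections B.2–B.4. Enlarging a layered $V$ never increases these norms.

### B.2 A single layer

**Lemma 5.** *If $|x|=|z|=p\le n/2$ and $3\le j\le p-4$, then $|(\kappa_j-2\kappa_{j+2}+\kappa_{j+4})(x,z)|\le128/j^2$.*

*Proof.* Let $t=j+4$. Draw $a_1,\dots,a_t$ from $x$ and, independently, $b_1,\dots,b_t$ from its complement, uniformly without replacement. Put $Z_l=z_{a_l}-z_{b_l}$. Then $\kappa_i(x,z)=\mathbb E\prod_{l\le i}Z_l$ for $i\le t$. By exchangeability, the second difference equals
$$\mathbb E\big[Z_1\cdots Z_j\,(1-Z_{j+1}Z_{j+2})(1-Z_{j+3}Z_{j+4})\big].$$
The integrand has absolute value at most $4$. We show that it is nonzero with probability at most $32/j^2$.

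Let $T=\{l:a_l\notin z\}$ and $T'=\{l:b_l\in z\}$. Then $Z_l$ equals $1$ outside $T\cup T'$, equals $-1$ on $T\cap T'$, and vanishes on $T\triangle T'$. A nonzero integrand requires $T\triangle T'\subseteq\{j+1,\dots,j+4\}$. Conditioned on their sizes, $T$ and $T'$ are independent and uniform.

- Suppose one of the sizes lies in $[2,t-2]$. Given the other set, at most $16$ choices of this set are possible. The probability is at most $16/\binom t2\le32/j^2$.
- Suppose both sizes are at most $1$. Then $T\cup T'$ must meet both $\{j+1,j+2\}$ and $\{j+3,j+4\}$. The probability is at most $8/t^2$.
- If both sizes are at least $t-1$, the same argument applies to the complements.
- Otherwise $|T\triangle T'|\ge t-2>4$, and the integrand vanishes. ∎

**Lemma 6.** *In each layer, removing a subspace of dimension $O(r)$ ensures $\|P_pK_j^{pp}P_p\|\le\eta$ for all $j$.*

*Proof.* For $\eta=1$ nothing needs to be removed. Otherwise let $\theta=\sqrt\eta/8$. In each parity class of $\{0,\dots,p\}$, choose checkpoints as follows. Start at the first element, step from $j$ to $j+2\max\{1,\lfloor\theta j\rfloor\}$, and shorten the final step so that it ends at the last element. There are $O(\theta^{-1}\log2n)$ checkpoints.

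Suppose consecutive checkpoints $j$ and $j+2h$ have $h\ge2$. Then $h\le\theta j$, so $j\ge16$. By Lemma 5, linear interpolation between them approximates each intermediate kernel of that parity entrywise within $(h^2/8)(128/j^2)\le\eta/4$. So every $K_i^{pp}$ is within $\eta/4$, in operator norm, of a convex combination of checkpoint matrices.

Remove the eigenvectors of the checkpoint matrices with eigenvalue above $\eta/2$. There are at most $2/\eta$ for each checkpoint. The total is $O(\eta^{-3/2}\log2n)$, and $\eta^{-3/2}=r^{3/2}n^{-3/5}\le rn^{-1/10}$. ∎

### B.3 Entrywise powers

**Lemma 7.** *Let $T_{ab}=\langle u_a,v_b\rangle$ for vectors of norm at most $1$, and suppose $0\le T_{ab}\le e^{-\delta}$, where $0<\delta\le1$. Let $\|C_0\|_1\le w$ and $C_{t+1}=T\circ C_t$. For every $\lambda>0$ there is a subspace $U$ with*
$$\dim U\le52\,\delta^{-3/4}w/\lambda\qquad\text{and}\qquad\|P_{U^\perp}C_t\|\le\lambda\ \text{ for all }t\ge0.$$

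*Proof.* Entrywise multiplication by $T$ does not increase the trace norm. Indeed, for unit vectors $\xi$ and $\zeta$, the matrix $T\circ\xi\zeta^\top$ is a product of two matrices of Frobenius norm at most $1$, and the general case follows from the singular value decomposition.

Let $\tau=\lambda\delta^{-1/4}$. Write $C_t=H_t+R_t$, where $R_t$ is obtained by replacing each singular value $s$ of $C_t$ by $\min\{s,\tau\}$. Then
$$\|R_t\|\le\tau,\qquad\langle R_t,H_t\rangle=\tau\|H_t\|_1,\qquad\operatorname{rank}H_t\le\|R_t\|_2^2/\tau^2.$$
Define the potential $\Psi_t=2\tau\|H_t\|_1+\|R_t\|_2^2$. Note that $\Psi_0\le2\tau w$.

Any other decomposition $C_t=H'+R'$ satisfies $2\tau\|H'\|_1\ge2\langle R_t,H'\rangle=2\tau\|H_t\|_1+2\langle R_t,R_t-R'\rangle$. Adding $\|R'\|_2^2$ gives
$$2\tau\|H'\|_1+\|R'\|_2^2\ge\Psi_t+\|R'-R_t\|_2^2.$$
For $s<t$, take $H'=T^{\circ(t-s)}\circ H_s$ and $R'=T^{\circ(t-s)}\circ R_s$. Since $\|H'\|_1\le\|H_s\|_1$,
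$$\Psi_s-\Psi_t\ge\|R_s\|_2^2-\|R'\|_2^2+\|R'-R_t\|_2^2.$$
We draw two conclusions. The first uses $T_{ab}\le e^{-\delta}$. The second uses $1-\rho^2\ge(1-\rho)^2$ for $\rho\in[0,1]$, which gives $\|R_s\|_2^2-\|R'\|_2^2\ge\|R_s-R'\|_2^2$:
$$\Psi_s-\Psi_t\ge\big(1-e^{-2\delta(t-s)}\big)\|R_s\|_2^2,\qquad\Psi_s-\Psi_t\ge\tfrac12\|R_s-R_t\|_2^2.\tag{3}$$

Let $L=\lfloor\delta^{-1/2}\rfloor\ge\delta^{-1/2}/2$ and $t^*=L\lfloor t/L\rfloor$. Since $1-e^{-2\rho}\ge\rho/2$ on $[0,1]$, telescoping the first inequality of (3) with steps $1$ and $L$ gives
$$\sum_t\|R_t\|_2^2\le4\tau w/\delta,\qquad\sum_{L\mid t}\|R_t\|_2^2\le8\tau w\delta^{-1/2}.$$
The second inequality of (3) gives
$$\sum_t\|R_t-R_{t^*}\|_2^2\le2\sum_t(\Psi_{t^*}-\Psi_{t^*+L})\le2L\Psi_0\le4\tau w\delta^{-1/2}.$$

Let $U$ be spanned by the columns of all the $H_t$, together with the left singular vectors with singular value above $\lambda/2$ of all the matrices $R_{t^*}$ and $R_t-R_{t^*}$. Since $C_t=H_t+R_{t^*}+(R_t-R_{t^*})$, we have $\|P_{U^\perp}C_t\|\le\lambda$. Finally,
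$$\dim U\le\frac{4w}{\tau\delta}+\frac{48\,\tau w\delta^{-1/2}}{\lambda^2}=\frac{52\,\delta^{-3/4}w}{\lambda}.\qquad∎$$

### B.4 Across the layers

**Lemma 8.** *If $|x|=p\le q=|z|\le n/2$ and $1\le j\le p$, then $|\kappa_j(x,z)|\le(p/q)^{j/2}\le e^{-j(q-p)/(2q)}$.*

*Proof.* The numerator of (1) is at most, in absolute value, the number of $\omega\in\Omega_j$ such that $a_l\in x$, $b_l\notin x$ and $z_{a_l}\ne z_{b_l}$ for all $l$.

There are $(p)_j$ choices for the $a_l$. Suppose $i$ of them lie in $z$. Their partners lie outside $z$, which allows at most $(n-q)_i$ choices. The other partners lie in $z\setminus x$, which has at most $q-i\le n-q-i$ elements. So the partners can be chosen in at most $(n-q)_i(n-q-i)_{j-i}=(n-q)_j$ ways. Hence
$$\kappa_j(x,z)^2\le\frac{(p)_j(n-q)_j}{(q)_j(n-p)_j}\le\frac{(p)_j}{(q)_j}\le(p/q)^j.\qquad∎$$

**Lemma 9.** *Removing a layered subspace of dimension $O(nr)$ ensures $\|P\Gamma_jP\|\lesssim\Lambda$ for all $j\ge1$.*

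*Proof.* For $w=1,2,4,\dots$, let $I_{w,a}$ be the set of layers in $[aw,(a+1)w)\cap[0,n/2]$. Call a nonempty rectangle $I_{w,a}\times I_{w,b}$ *separated* if $b-a\ge2$ and $\lfloor b/2\rfloor-\lfloor a/2\rfloor\le1$. Then $b-a\in\{2,3\}$, and there are at most $n/w$ separated rectangles at scale $w$.

Every pair $(p,q)$ with $q-p\ge2$ lies in exactly one separated rectangle. Indeed, as $w$ doubles, $\lfloor q/w\rfloor-\lfloor p/w\rfloor$ starts at least $2$, eventually drops to at most $1$, and then stays at most $1$.

Fix a separated rectangle at scale $w$, and let $\delta=w/n$. On it $q-p\ge w$, so Lemma 8 gives $0\le\kappa_1^2\le e^{-\delta}$. (For $p=0$ we have $\kappa_1=0$.) The corresponding submatrix of $\Gamma_0$ has rank one and trace norm at most $w$. That of $\Gamma_1$ also has trace norm at most $w$, by the first paragraph of the proof of Lemma 7.

Apply Lemma 7 to each of these two submatrices, with $T=\kappa_1^2$ and $\lambda=\delta^{1/8}\Lambda$. This covers all even and all odd powers. The two subspaces have total dimension at most
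$$104\,\delta^{-7/8}w/\Lambda=104\,\delta^{1/8}r.$$
They are supported on at most $w$ layers, so making them layered multiplies this by at most $w$. Summed over all separated rectangles, the dimension is at most $104\,nr\sum_w(w/n)^{1/8}\lesssim nr$.

For fixed $w$ and $b-a$, the rectangles occupy disjoint rows and disjoint columns. Together they contribute at most $(w/n)^{1/8}\Lambda$ to $\|P\Gamma_jP\|$, and so do their transposes. The blocks with $|p-q|\le1$ contribute at most $3$. Thus
$$\|P\Gamma_jP\|\le3+4\Lambda\sum_w(w/n)^{1/8}\lesssim\Lambda.\qquad∎$$

*Proof of Proposition 1.* Let $V$ be the sum of the subspaces of Lemmas 6 and 9 and the span of the indicator vectors of the layers. Then $V$ is layered, $\dim V\lesssim nr$, and $PK_0P=0$. The first bound of the proposition is Lemma 6.

Fix $j\ge1$. Layers $p<j$ contribute zero to $K_j$. Call the other layers *low* if $p<j^2$ and *high* otherwise. Since $PK_jP\succeq0$, its norm is at most the sum of the norms of its low and high principal submatrices.

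*Low layers.* By positive semidefiniteness and Lemma 6, every block of $PK_jP$ has norm at most $\eta$. For low layers $p\le q$ we have $j/q\ge1/\sqrt q\ge1/\sqrt n$, so Lemma 8 also bounds the block by $e^{-(q-p)/(2\sqrt n)}$. Bounding the norm by the largest row sum of block norms, the low submatrix has norm at most
$$\sum_{t\in\mathbb Z}\min\big\{\eta,\,e^{-|t|/(2\sqrt n)}\big\}\lesssim\eta\sqrt n\,\log(e/\eta)\lesssim\Lambda n^{-1/10}\log2n\lesssim\Lambda.$$

*High layers.* The coordinates of $\phi_1(x)^{\otimes j}$ that are indexed by $\Omega_j$ form the vector $c_p\phi_j(x)$, where $p=|x|$ and
$$c_p^2=\frac{(p)_j}{p^j}\cdot\frac{(n-p)_j}{(n-p)^j}\ge\Big(1-\frac{j(j-1)}{2p}\Big)^2\ge\frac14.$$
So on the high layers $DK_jD\preceq\Gamma_j$, where $D$ is diagonal and equals $c_p$ on layer $p$. Since $D$ commutes with $P$, the high submatrix has norm at most $4\|P\Gamma_jP\|\lesssim\Lambda$. ∎

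### B.5 A Gaussian matrix bound

**Lemma 10.** *Let $S$ have $k$ independent centered Gaussian columns, with covariances $\Sigma_p$. Suppose that $\operatorname{tr}\Sigma_p\le1$, $\|\Sigma_p\|\le\eta$ and $\|\sum_p\Sigma_p\|\le\Lambda$, where $\Lambda\ge1$. Then $\mathbb E\|S\|\lesssim\sqrt\Lambda+\sqrt\eta\,\log^{3/2}2k$.*

*Proof.* Let $\Pi$ project onto the eigenvectors of $\sum_p\Sigma_p$ with eigenvalue above $1/k$. Its rank is at most $k^2$. The matrix $X=\Pi S$ is thus effectively of size at most $k^2\times k$. It satisfies $\|\mathbb EXX^\top\|\le\Lambda$, $\|\mathbb EX^\top X\|\le1$ and $\|\mathrm{Cov}(X)\|\le\eta$. Fact 3 bounds $\mathbb E\|X\|$ as required.

For a unit vector $a$, the covariance of $(I-\Pi)Sa$ has trace at most $1$ and norm at most $1/k$. Applying Fact 2 to a $\frac12$-net of the sphere, of size at most $5^k$, gives $\mathbb E\|(I-\Pi)S\|\le2(1+\sqrt{2\ln5})$. ∎

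### B.6 Putting it all together

Take $V$ from Proposition 1 and let $h=Pg$. Let $S_j$ be the matrix with columns
$$s_{j,p}=m_p^{-1/2}\sum_{a:\,|x_a|=p}h_a\,\phi_j(x_a).$$
Since $P$ is block diagonal, these columns are independent. The covariance of $s_{j,p}$ has the same nonzero eigenvalues as $P_pK_j^{pp}P_p$. The sum of the covariances over $p$ has the same nonzero eigenvalues as $PK_jP$. In particular, $\|S_j\|$ is a $\sqrt\eta$-Lipschitz function of $g$. Proposition 1, Lemma 10 and Fact 2 give
$$\mathbb E\max_j\|S_j\|\lesssim\sqrt\Lambda+\sqrt\eta\,\log^{3/2}2n\lesssim\sqrt\Lambda.$$

Now let $k$ be any Euclidean kernel, with matrices $A_j$ as in Fact 1. Then
$$\sum_{a,b}h_ah_bk(x_a,x_b)=\sum_j\sum_{p,q}\sqrt{m_pm_q}\,A_j(p,q)\,\langle s_{j,p},s_{j,q}\rangle\le\sum_j\|S_j\|^2\sum_pm_pA_j(p,p)\le m\max_j\|S_j\|^2.$$
The first inequality is $\operatorname{tr}(AG)\le\|G\|\operatorname{tr}A$ for $A\succeq0$. By Cauchy–Schwarz in the RKHS of $k$, every $f\in F$ therefore satisfies
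$$\langle g,Pf\rangle=\langle h,f\rangle\le B\sqrt m\,\max_j\|S_j\|.$$
Taking expectations gives $\mathcal G(PF)\lesssim B\sqrt{m\Lambda}=B\sqrt{nm/r}$. ∎

## C Proof of Theorem 3

We exhibit one family of targets that is hard for all three kinds of learners.

### C.1 The hard family

Apply Lemma 2 with exponent $2c$ and $d=\max\{1,\lfloor B^2/C_{2c}^2\rfloor\}$. Let $Q$ be the grid, so $N=|\mathcal P|d=\Theta_c(nB^2)$. For sign vectors $s$ and $u$, put
$$\sigma(x_{p,i})=s_pu_i.$$
If $d>1$, this is the restriction of $s_{|x|}f_u(x)$, which has norm at most $C_{2c}\sqrt d\le B$ for the Euclidean kernel $s_{|x|}s_{|z|}k_0(x,z)$. If $d=1$, it is the restriction of $u_1s_{|x|}$, which lies in $\mathcal J_n(1)$.

Draw $s$ and $u$ uniformly and independently. Then $\mathbb E\sigma\sigma^\top=I$. In (b) and (c) we bound the loss on average over $\sigma$, which yields a fixed bad target.

### C.2 Layerwise learners

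On each layer of $Q$ the signs $\sigma$ are uniform. Lemma 4, with $Q_x$ the layer of $x$ in $Q$, proves (a).

### C.3 Linear smoothers

With probability at least $1/2$, the test point $x=x_{p,i}$ is not in the sample. Condition on such a test point, on the unlabeled sample and on the learner's randomness. Then $Y=\sigma_xh(x)$ is a polynomial of degree at most $2$, with no constant term, in the independent signs $s_ps_{p'}$ for $p'\ne p$ and $u_iu_{i'}$ for $i'\ne i$.

Fact 6 and Hölder's inequality give $\mathbb E|Y|\ge\|Y\|_{L_2}^3/\|Y\|_{L_4}^2\ge\|Y\|_{L_2}/9$, unless $Y$ vanishes identically. Since $\mathbb EY=0$,
$$\|Y\|_{L_2}/18\le\mathbb E(-Y)_+\le\|Y\|_{L_2}\sqrt{\Pr[Y<0]}.$$
In either case $\Pr[Y\le0]\ge1/324$. On this event the hinge loss is at least $1$, with or without clipping. This proves (b).

### C.4 Fixed-kernel methods

Condition on the unlabeled sample and the kernel. The output, restricted to $Q$, lies in a subspace $U$ of dimension at most $m$ that does not depend on $\sigma$.

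Let $q=\lceil\log_2 2N\rceil$ and $\alpha=1/(16q^2)$. Take $W$ from Fact 7. At most $m/\alpha\le N/2$ of its diagonal entries differ from $1$. Let $\Pi$ project onto $WU$.

Each $(\Pi\sigma)_x$ is a polynomial of degree $2$ in $(s,u)$, with second moment $\Pi_{xx}\le\alpha$. By Fact 6 its $L_q$ norm is at most $1/4$. So its absolute value exceeds $1/2$ with probability at most $2^{-q}\le1/(2N)$. With probability at least $1/2$, therefore, $|(\Pi\sigma)_x|\le1/2$ for all $x$.

On this event let $\xi=W(\sigma-\Pi\sigma)$, which is orthogonal to $U$, and put $\theta_x=\frac23\sigma_x\xi_x$. Then $\theta_x\in[0,1]$, and $\theta_x\ge1/3$ whenever $W_{xx}=1$. Every $h\in U$ satisfies
$$\sum_{x\in Q}(1-\sigma_xh(x))_+\ge\sum_{x\in Q}\theta_x(1-\sigma_xh(x))=\sum_{x\in Q}\theta_x-\tfrac23\langle\xi,h\rangle=\sum_{x\in Q}\theta_x\ge N/6.$$
The expected hinge loss is thus at least $1/12$, which proves (c). ∎
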